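# A Sharp Noise Threshold for Iterated ROAD Impulse Detection with Large Windows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Impulse Noise, ROAD Statistic, Non-Local Mixed Filter, Bootstrap Percolation, Sharp Threshold.

**Abstract:** The Non-Local Mixed Filter of Hu, Li and Liu recognizes impulses by the ROAD statistic, computed from half of the neighbors in a $d\times d$ window. Larger windows and iteration are two usual remedies for heavy noise. We find the limit of their combination for a hard-decision ROAD test, under random impulse noise, on the infinite grid and as $d\to\infty$. One pass accepts almost all clean pixels of a constant image for every fixed impulse probability $p<1/2$. If the test is repeated on the accepted pixels, the threshold falls to $(1+o(1))/(ed)$. Above it, almost all pixels of every image are eventually rejected. For a straight edge with a fixed primitive integer direction $(a,b)$, the threshold is divided by $\max(|a|,|b|)$. We also obtain the thresholds for all lower ranks. In particular, the final density of strict majority bootstrap percolation with $d\times d$ neighborhoods jumps from $o(1)$ to $1-o(1)$ at initial density $(1+o(1))/(ed)$.

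## 1 INTRODUCTION

The aim of this paper is to determine how much noise the impulse detector of the Non-Local Mixed Filter (Hu et al., 2012) can bear when its window is enlarged and its decision is iterated.

We begin with the noise model. An image is a map $u:\mathbb Z^2\to[0,255]$. Independently, each pixel is an *impulse* with probability $p$ and is *clean* otherwise. At a clean pixel we observe $v(i)=u(i)$. At impulses, the values $v(i)$ are independent and uniform on a fixed nondegenerate interval.

The ROAD statistic (Garnett et al., 2005) adds the $m$ smallest absolute differences between a pixel and its neighbors in a $d\times d$ window. Hu et al. (2012) discard impulses through the factor $w_I(i)=\exp(-\mathrm{ROAD}(i)^2/(2\sigma_I^2))$ and a similar joint factor. They interpret their filter as Non-Local Means applied to the pixels that remain. They take $(d,m)=(3,4)$, and pass to $(5,12)$ for $p=0.4,0.5$. Both choices are the *half rank* $m=(d^2-1)/2$, the largest rank for which ROAD vanishes on every noiseless straight edge. For heavy noise they also iterate the Trilateral Filter, and detection itself is iterated in (Dong et al., 2007).

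We study the hard test $\mathrm{ROAD}(i)=0$, which is the limit of $w_I$ as $\sigma_I\to0$. Repeating it on the remaining pixels is a bootstrap percolation (Chalupa et al., 1979). Above half rank, every $p>0$ leads to the rejection of all pixels, by the theory of critical and supercritical models (Gravner and Griffeath, 1996; Bollobás et al., 2015). At or below half rank, finite sets of pixels can support themselves. The usual critical probability then equals 1 (Balister et al., 2016), and does not tell us when most of the image is lost.

The closest works that we know are those of Durrett and Steif (1993), who treat large neighborhoods with thresholds proportional to their area, and Mitsche et al. (2017), who construct modified lattices on which strict majority spreads from an arbitrarily small density. At half rank, a comparison of areas only predicts a threshold tending to zero. To our knowledge, neither its order nor its constant has been determined for square windows.

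The theorems are stated in Section 2. We prove them for straight edges in Section 3 and for arbitrary images in Section 4. The picture of a facet that moves by nucleation and by travelling steps comes from crystal growth (Burton et al., 1951). The construction of a blocking interface by percolation is in the spirit of (Dirr et al., 2011).

## 2 THRESHOLD THEOREMS FOR THE ROAD TEST

Write
$$d=2r+1,\qquad W=\{-r,\dots,r\}^2,\qquad M=\frac{d^2-1}{2}=2r(r+1).$$
Distinct pixels are *neighbors* if their difference lies in $W$. Connectedness of sets of pixels refers to this relation. The rank satisfies $1\le m\le M$, and we put $\Delta=M-m$.

For $A\subset\mathbb Z^2$, let $\mathrm{ROAD}_A(i)$ be the sum of the $m$ smallest numbers $|v(i)-v(i')|$ over the neighbors $i'\in A$ of $i$. It is infinite if there are fewer than $m$ such neighbors. The iterated test is
$$S_0=\mathbb Z^2,\qquad S_{t+1}=\{i\in S_t:\mathrm{ROAD}_{S_t}(i)=0\},\qquad S_\infty=\bigcap_tS_t .$$

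**Definition 2.1.** A set is *stable* if each of its pixels has at least $m$ neighbors in it. The *core* $K$ is the union of all stable sets of clean pixels.

The core is itself stable. Almost surely, no impulse has the same value as another pixel. Hence $S_\infty$ is the union of the stable sets of clean pixels on which $u$ is constant. In particular $S_\infty\subset K$, with equality for constant images.

For an integer $h\ge1$ define
$$p_*(h)=\frac1M\exp\int_0^1\log\Big(\Delta+\frac{tr}{h}\Big)\,dt. \tag{1}$$
At half rank this is
$$p_*(h)=\frac1{eh(d+1)},$$
whereas $p_*(h)\sim\Delta/M$ when $\Delta/r\to\infty$.

In the following statements $\varepsilon\in(0,1)$ is fixed and $d\to\infty$. Both $m$ and $p$ may depend on $d$.

**Theorem 2.1.**

(a) *Let $p\ge(1+\varepsilon)p_*(1)$. Then $\mathbb P(0\in K)\to0$, and for large $d$ all components of $K$ are almost surely finite. The same therefore holds for $S_\infty$, uniformly over all images.*

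(b) *Let $p\le(1-\varepsilon)p_*(1)$ and let $u$ be constant. Given that $0$ is clean, it lies in an infinite component of $S_\infty$ with probability tending to 1.*

At half rank, one pass accepts almost all clean pixels of a constant image for every fixed $p<1/2$, by the law of large numbers. Iteration thus lowers the threshold from $1/2$ to about $1/(ed)$. The complement of $K$ is then the final set of strict majority bootstrap percolation started from the impulses.

Part (a) also has a consequence for mixed noise, since $K$ depends only on the positions of the impulses. Any impulse-free set $A$ on which $\mathrm{ROAD}_A$ stays below a finite tolerance lies in $K$. This holds whatever the Gaussian noise level and however $A$ is found.

The next theorem describes edges. A vector $z\in\mathbb Z^2$ is *primitive* if its coordinates are coprime, and we write $h(z)=\max(|z_1|,|z_2|)$.

**Theorem 2.2.** *Fix a primitive $z$ and put $h=h(z)$. Let $u$ take one value on $\{i:\det(z,i)\le0\}$ and a different value elsewhere. Let $\tau=\inf\{t:0\notin S_t\}$.*

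(a) *If $p\le(1-\varepsilon)p_*(h)$, then $\mathbb P(\tau=\infty\mid 0\text{ is clean})\to1$.*

(b) *If $p\ge(1+\varepsilon)p_*(h)$, then for each fixed $n$, with probability tending to 1, no pixel within distance $d^{\,n}$ of $0$ belongs to $S_\infty$.*

(c) *If $m=M$ and $pd\to c\in(1/(eh),1/h)$, then*
$$\frac{\log\tau}{r}\longrightarrow c-\frac{1+\log(ch)}{h}>0\qquad\text{in probability.}$$

The constant $1/e$ comes from a competition between two rare events. Consider a horizontal edge at half rank with $pd\to c<1$, so that a half window holds about $cr$ impulses. Erosion of the outermost row starts where a half window holds more than $r$ impulses. This has probability about $e^{-r(c-1-\log c)}$. It stops where a half window holds none, which has probability about $e^{-rc}$. The exponents agree at $c=1/e$.

Pixels may also be repaired instead of rejected. Give each pixel the gray level that would make its ROAD of rank $M+1$ vanish, if there is one, and leave it unchanged otherwise. This is the smallest rank for which that level is always unique. Repeat the operation.

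**Corollary 2.3.** *Let $u$ be constant. If $1-p\ge(1+\varepsilon)/(ed)$, then the pixel $0$ eventually has its true value with probability tending to 1. If $1-p\le(1-\varepsilon)/(ed)$, this probability tends to 0.*

*Proof.* Almost surely, only the true level is ever repeated. A wrong pixel stays wrong exactly when it has at least $M$ wrong neighbors. The pixels never repaired therefore form the largest set of impulses that is stable at rank $M$. Apply Theorem 2.1 with clean pixels and impulses exchanged. ∎

The strict majority matters here. With rank at most $M$, a constant image is repaired for every $p<1$, by the results on critical and supercritical models cited above.

## 3 PROOFS FOR STRAIGHT EDGES

It suffices to argue along subsequences, so we assume that $\Delta/r\to\mu\in[0,\infty]$. Throughout, $r$ is large.

We use the following standard facts.

- Chernoff's bounds for binomial variables also hold for hypergeometric ones (Hoeffding, 1963).
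- A $\{0,1\}$-valued field on $\mathbb Z^2$ with a fixed range of dependence and marginals tending to 1 dominates an independent field whose density tends to 1 (Liggett et al., 1997).
- In such an independent field, the origin starts an infinite open oriented path with probability tending to 1 (Durrett, 1984).
- For density close to 1, there is almost surely an infinite open cluster containing circuits around every bounded set. Increasing events are positively correlated (Harris' inequality). For both facts see (Grimmett, 1999).

### 3.1 Four kinds of pixels

A *side* is a pair $(z,H)$, where $z\in W$ is primitive and $H$ is one of the two halves of $W\setminus\mathbb Rz$. Put
$$J=\lfloor r/h(z)\rfloor,\qquad \bar H=H\cup\{jz:|j|\le J\}.$$
Then $|H|=M-J$ and $|\bar H|=M+J+1$. A *row* is a set $i+\mathbb Zz$.

The set $H$ meets at most $2rh(z)$ rows, each in an interval, and $\bar H$ meets one more. It follows that
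$$|E\setminus(E\pm jz)|\le\frac{j\,h(z)}{r}|E|\le\frac jJ|E|\qquad(E=H\text{ or }\bar H,\ j\ge0). \tag{2}$$

Let $N(E)$ be the number of impulses in $E$. We call a pixel $i$

- *light* if $N(i+H)\le\Delta$ for some side;
- *heavy* for $(z,H)$ if $N(i+\bar H)>\Delta+J$;
- a *breach* for $(z,H)$ if $N(i+jz+H)>\Delta+J-j$ for all $0\le j<J$;
- an *anchor* for $(z,H)$ if $N(i-jz+\bar H)\le\Delta+j$ for all $0\le j<J$.

**Lemma 3.1.** *Fix $h\ge1$. In each of the following cases there are constants $0<\kappa<\alpha$ with the stated properties.*

(a) *Let $p\ge(1+\varepsilon)p_*(h)$. A pixel is light with probability at most $e^{-\alpha r}$. It is a breach with probability at least $e^{-\kappa r}$ for each side with $h(z)\ge h$, and at least $1/2$ if $h(z)\ge3h$.*

(b) *Let $p\le(1-\varepsilon)p_*(h)$. For each side with $h(z)=h$, a pixel is heavy with probability at most $e^{-\alpha r}$, and is an anchor with probability at least $e^{-\kappa r}$.*

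*If $\mu=\infty$, any constants $0<\kappa<\alpha$ may be used.*

*Proof.* All four events are monotone, so we may decrease $p$ in (a) and increase it in (b).

If $\mu=\infty$, take $p=(1\pm\varepsilon)p_*(h)$. Every count in the definitions has mean $(1\pm\varepsilon+o(1))\Delta$, and $J=o(\Delta)$. A deviation of $\varepsilon\Delta/2$ has probability $e^{-\Omega(\Delta)}$, and only $O(r^2)$ counts are involved. This proves all the claims in this case.

Now let $\mu<\infty$. Put $b=\mu+1/h$ and
$$c_*=\lim \frac{Mp_*(h)}{r}=\exp\int_0^1\log(\mu+t/h)\,dt.$$
The geometric mean is superadditive and is at most the arithmetic mean, so
$$\mu+\frac1{eh}\le c_*\le\mu+\frac1{2h}. \tag{3}$$
We may assume $pM/r\to c$, where $c>c_*$ in (a) and $\mu<c<c_*$ in (b).

Let $\Lambda(a)=a\log(a/c)-a+c$, with $\Lambda(0)=c$. If $|E|=M+O(r)$ and $n/r\to a$, Stirling's formula gives
$$\mathbb P(N(E)=n)=e^{-r\Lambda(a)+o(r)}.$$
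By Chernoff's bound, the tail beyond $n$, away from the mean, has the same exponent. Since $\Lambda'(a)=\log(a/c)$,
$$\Lambda(b)-\Lambda(\mu)=\frac1h\log\frac{c_*}{c}. \tag{4}$$

(a) There are $O(r^2)$ sides, so a pixel is light with probability at most $e^{-r\Lambda(\mu)+o(r)}$. By (4) and $\Lambda(c)=0$, every $a$ slightly larger than $\max(b,c)$ satisfies $\Lambda(a)<\Lambda(\mu)$.

Condition on $N(i+H)=\lceil ar\rceil$. Then $N(i+jz+H)$ is the sum of a hypergeometric variable and an independent binomial one. By (2), its mean is at least
$$r\,[\,a(1-j/J)+c\,j/J\,]-o(r).$$
On the other hand,
$$\Delta+J-j\le r\,[\,b(1-j/J)+\mu\,j/J\,]+o(r).$$
The gap is at least a constant times $r$, uniformly in $j$ and $z$. So $i$ is a breach with conditional probability $1-o(1)$, and
$$\mathbb P(i\text{ is a breach})\ge e^{-r\Lambda(a)+o(r)}. \tag{5}$$
Choose $\Lambda(a)<\kappa<\alpha<\Lambda(\mu)$.

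If $h(z)\ge3h$, then $\Delta+J\le(\mu+1/(3h)+o(1))r$. By (3), this is below $cr$ by a constant times $r$. Hence $i$ is a breach with probability $1-o(1)$.

(b) A pixel is heavy with probability $e^{-r\Lambda(b)+o(r)}$, and $\Lambda(b)>\Lambda(\mu)$ by (4).

To obtain an anchor, require that $N(i+\bar H)=\Delta$ and that $(i-jz+\bar H)\setminus(i+\bar H)$ contain no impulse for $0\le j\le r^{2/3}$. The second requirement concerns $O(r^{5/3})$ pixels, so together they have probability $e^{-r\Lambda(\mu)+o(r)}$. They imply the anchor inequalities for $j\le r^{2/3}$.

For larger $j$, by (2) and (3), the conditional mean of $N(i-jz+\bar H)$ is at most
$$\Delta+jh(c-\mu+o(1))\le\Delta+j/2.$$
Each remaining inequality thus fails with conditional probability $e^{-\Omega(r^{1/3})}$. Choose $\Lambda(\mu)<\kappa<\alpha<\Lambda(b)$. ∎

Whenever we use this lemma, we fix $\lambda\in(\kappa,\alpha)$ and put $\ell=\lceil e^{\lambda r}\rceil$.

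The four properties of $i$ depend only on the impulses in $i+W+W$, so they are independent at pixels $5r$ steps apart on a row. Consequently, when the corresponding lower bound of Lemma 3.1 applies,
$$\mathbb P\big(\text{a given row segment contains no breach (or no anchor)}\big)\le e^{-r^2/10} \tag{6}$$
for segments of at least $\lfloor\ell/r^2\rfloor$ pixels. For breaches with $h(z)\ge3h$, segments of $r^3$ pixels suffice.

The next lemma is deterministic. Given a set $A$ and a side $(z,H)$, call a pixel $i$ *exposed* if $A\cap(i-H)=\emptyset$.

**Lemma 3.2.** *Let $A$ be a stable set of clean pixels and let $i\in A$.*

(a) *If all neighbors of $i$ in $A$ lie in $i+(H\cup\{-z,\dots,-Jz\})$ for some side, then $i$ is light. This is the case if they lie in an open half-plane whose boundary passes through $i$.*

(b) *Let $n\ge0$. Suppose that $i+nz$ is a breach for $(z,H)$, and that $i+jz$ is exposed for $0\le j<n+J$. Then some $i+jz$ with $0\le j<n$ is a light pixel of $A$.*

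*Proof.* (a) The pixel has at most $M-N(i+H)$ neighbors in $A$, and it needs $M-\Delta$. For the second assertion, rotate the boundary line until it first meets a nonzero point of $W$.

(b) We show by induction that $i+(n+j)z\notin A$ for $0\le j<J$. The $j$ pixels preceding it on the row are absent from $A$. So its number of neighbors in $A$ is at most
$$M-J-N(i+(n+j)z+H)+(2J-j)<M-\Delta. \tag{7}$$
In particular $n\ge1$. Take the largest $j<n$ with $i+jz\in A$. The next $J$ pixels of the row are absent, and (a) applies. ∎

### 3.2 Proof of Theorems 2.2(a) and 2.1(b)

Complete $z$ to a basis $(z,z')$ of $\mathbb Z^2$ with determinant 1, and write pixels as $xz+yz'$. The half-plane of the theorem is $\{y\le0\}$. Let $\rho=Cr$, where the integer $C$ depends only on $z$ and is large enough that $W\subset\{|x|,|y|\le\rho\}$ and $\rho\ge2r\|z\|_2$.

For $(a,b)\in\mathbb Z^2$, consider the block
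$$a\ell\le x\le(a+1)\ell,\qquad (b-4)\rho\le y\le(b+1)\rho.$$
Call it *good* if the following hold for each of the four sides with direction $\pm z$:

1. It contains no heavy pixel.
2. Each of its row segments of $\lfloor\ell/r^2\rfloor$ pixels contains an anchor.
3. Each square of side $\lfloor r/10\rfloor$ of the original grid that meets it contains a clean pixel.

The block has $O(r\ell)$ pixels, and $p\le1-\varepsilon/2$. By Lemma 3.1(b) and (6), it is good with probability tending to 1. The range of dependence between blocks is bounded independently of $r$.

Apply oriented percolation to the right with steps $(1,0),(1,-1)$, and to the left with steps $(-1,0),(-1,-1)$. With probability tending to 1, we obtain good blocks $(a,b_a)$, $a\in\mathbb Z$, with
$$b_0=0,\qquad b_a\le0,\qquad |b_{a+1}-b_a|\le1.$$

We build a band $B=\{g(x)\le y\le f(x)\}$ inside these blocks. Set $f(a\ell)=b_a\rho$ and $g(a\ell)=(b_a-3)\rho$. If $b_{a+1}=b_a$, keep $f$ and $g$ constant on $[a\ell,(a+1)\ell]$. Otherwise move them alternately, by $\rho$ unit steps each.

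At each step an outermost row of $B$ ends. Place the step so that the last pixel of this row is an anchor, for the side whose vector points past the end of the row and whose half $H$ points into the band. There are $O(r)$ steps and at least $r^2$ disjoint intervals of length $\lfloor\ell/r^2\rfloor$. By condition 2, we can therefore keep the steps more than $4\rho$ from each other and from the ends of the block.

Let $A$ be the set of clean pixels of $B$. We check that it is stable. Take $i=(x,y)\in A$. Since $f-g\ge3\rho-1$, either $y\ge g(x)+\rho+1$ or $y\le f(x)-\rho-1$. The cases are symmetric, so consider the first and let $H$ be the lower half of $W$. Then $i+H\subset B$, and there are two possibilities.

- If $i+\bar H\subset B$, then $i$ has at least $M+J-(\Delta+J)=m$ neighbors in $A$, because it is not heavy.
- Otherwise $i$ lies $j<J$ steps before an anchor that ends its row. Then $i+\bar H$ contains $M+j$ neighbors of $i$ in $B$. At most $\Delta+j$ of them are impulses, which again leaves $m$.

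The band has Euclidean width at least $4r$, and its sides are straight apart from isolated unit steps. Condition 3 therefore makes $A$ connected and infinite. Moreover $A\subset\{y\le0\}$, and $0\in A$ if $0$ is clean. Since $\mathbb P(0\text{ is clean})\ge\varepsilon/2$, both statements follow. ∎

### 3.3 Proof of Theorem 2.2(b) and (c)

Keep the coordinates above, and let $H$ be the lower half of $W$.

(b) Put $T=r^{n+1}$, where we may take $n$ to be a positive integer. Consider the region $|x|\le2\ell(T+2)$, $-T\le y\le0$. By Lemma 3.1(a) and (6), with probability tending to 1 it has no light pixel, and each of its row segments of $\ell$ pixels contains a breach.

The set $A=S_\infty\cap\{y\le0\}$ is stable. We claim that for $0\le t\le T$ it has no pixel with $y\ge-t$ and $|x|\le2\ell(T+1-t)$.

Consider the first $t$ for which this fails. The offending pixel lies on the row $y=-t$. Since $\ell+J+\rho\le2\ell$, this pixel and the next $\ell+J$ pixels of its row are exposed. Lemma 3.2(b) gives a light pixel in the region, a contradiction. The same argument applies on the other side of the edge.

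(c) Here $\mu=0$, and the asserted limit is $\Lambda_0=\Lambda(1/h)\in(0,c)$. Fix a small $\eta>0$.

Take $a$ close to $1/h$ in (5). With probability tending to 1 there is a breach at some $-nz$ with $J\le n\le e^{(\Lambda_0+\eta)r}$. Since $\Lambda_0+\eta<c=\Lambda(0)$, with probability tending to 1 there is also no light pixel between it and $0$, endpoints included.

By the count (7), the pixel $(-n+j)z$ is absent from $S_{j+1}$ for $j<J$. Each later pixel up to $0$ is not light, so it is rejected at most one iteration after its $J$ predecessors. Hence $\tau\le n+1$.

Conversely, suppose that $0$ is clean and $\tau\le t$. Tracing rejections backwards, we find a clean pixel of $\{y\le0\}$, within distance $O(tr)$ of $0$, that is rejected in the first pass. This pixel is heavy. If it has $y<-\rho$, its window even contains more than $M$ impulses. Therefore
$$\mathbb P(\tau\le t)\le p+O(tr^2)\,e^{-r\Lambda_0+o(r)}+O(t^2r^2)(4p)^M .$$
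This tends to 0 for $t=e^{(\Lambda_0-\eta)r}$. ∎

## 4 PROOF FOR ARBITRARY IMAGES

We now prove Theorem 2.1(a), using Lemma 3.1(a) with $h=1$. The plan is to slide a large empty disc through the plane. Such a disc will meet light pixels, so we must show that a bounded number of them cannot stop it. Distances in this section are Euclidean.

Put $R=\ell^3$ and fix an integer $k>9\lambda/(\alpha-\lambda)$. If $\mu=\infty$, take $(\kappa,\lambda,\alpha)=(1,2,21)$ and $k=1$. Thus either $k=1$ or $\Delta=O(r)$.

Call a primitive vector $z$ *short* if $h(z)\le2$. Distinct lines spanned by short vectors make angles larger than $0.32$. A region is *regular* if it has the following two properties.

**(R1)** For every side $(z,H)$, each row segment of $\ell_z$ pixels in the region contains a breach. Here $\ell_z=\ell$ for short $z$, and $\ell_z=r^3$ otherwise.

**(R2)** No rectangle of size $r^{23}\ell\times r^{13}$, in any orientation, contains $k$ light pixels of the region at mutual distances larger than $3r$.

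**Lemma 4.1.** *A given disc of radius $5R$ is regular with probability tending to 1.*

*Proof.* Property (R1) follows from (6), since there are only $e^{O(r)}$ segments.

Every rectangle in (R2) that meets the disc lies in one of $O(R^3)$ fixed rectangles of twice the dimensions, with integer center and angle in $R^{-1}\mathbb Z$. Each of these has at most $r^{37}\ell$ pixels. Pixels more than $3r$ apart are light independently. Hence (R2) fails with probability at most
$$O(R^3)\,(r^{37}\ell e^{-\alpha r})^k=e^{(9\lambda-k(\alpha-\lambda))r+o(r)}\to0.\qquad∎$$

In the next two statements, $A$ is a stable set of clean pixels.

**Lemma 4.2.** *Let $L$ be a line through $i\in A$, with one of its sides called above. Suppose that (R1) holds within distance $D$ of $i$, and that no pixel of $A$ within this distance lies more than $1/(10r)$ above $L$. Assume one of the following:*

(i) *$D=4\ell$;*

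(ii) *$D=3r^4$, and for every short $z$ making an angle less than $0.1$ with $L$, one of the rays $i\pm\mathbb R_+z$ contains no neighbor of $i$ in $A$.*

*Then there is a light pixel within distance $D$ of $i$ and within distance 1 of $L$.*

*Proof.* Write $w^\parallel$ and $w^\perp$ for the components of a vector along $L$ and above $L$. Suppose first that every nonzero $w\in W$ has $|w^\perp|>1/(10r)$. Then all neighbors of $i$ in $A$ are strictly below $L$, and $i$ is light by Lemma 3.2(a).

Otherwise there is a primitive $z\in W$ with $0\le z^\perp\le1/(10r)$. For $w\in W\setminus\mathbb Rz$ we have
$$|z^\parallel w^\perp-z^\perp w^\parallel|=|\det(z,w)|\ge1,\qquad |z^\perp w^\parallel|<0.15 .$$
Thus $|w^\perp|>1/(2r)$, and the sign of $w^\perp$ is constant on each half of $W\setminus\mathbb Rz$. Let $H$ be the lower half. The pixels $i+jz$, $j\ge0$, are on or above $L$. They are therefore exposed as long as their windows stay within distance $D$ of $i$.

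In case (i), and in case (ii) when $z$ is not short, this covers all $j<\ell_z+J$. Then (R1) and Lemma 3.2(b) give a light pixel $i+jz\in A$ within distance $D$. Its height above $L$ lies in $[0,1/(10r)]$.

In case (ii) with $z$ short, $i$ is exposed and has no neighbor in $A$ on one of the two rays. It is light by Lemma 3.2(a). ∎

**Proposition 4.3.** *Let $o\in A$, and suppose that the disc of radius $R$ about $o$ is regular. Then $o$ is not on the boundary of an open disc of radius $R$ disjoint from $A$.*

*Proof.* Suppose that it is. Choose orthonormal coordinates $(x,y)$ with origin $o$ in which the empty disc has center $(0,R)$. Let $Q=\{|x|,|y|\le r^{22}\ell\}$. Since $R=\ell^3$,
$$A\cap Q\subset\{y\le1\}.$$
At most one short direction has slope in $[-0.15,0.15]$. Reversing the $x$-axis if necessary, we assume that this slope, if it exists, is nonnegative.

*Step 1: there is a deep gap to the right of $o$.* For $1\le j\le k$ put
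$$x_j=jr^{10}\ell,\qquad P_j(x)=-r^{12}+\Big(\frac{x-x_j}{r\ell}\Big)^2 .$$
Suppose that $A\cap Q$ has a pixel above the graph of $P_j$, and let $q$ maximize $y-P_j(x)$ on $A\cap Q$. Its coordinates satisfy $|x-x_j|\le2r^7\ell$ and $-r^{12}\le y\le1$.

Over a distance $4\ell$, the parabola rises at most $16/r^2$ above its tangent. So Lemma 4.2(i) applies at $q$, with $L$ parallel to that tangent. The slope of $L$ is $O(r^5/\ell)$, and we obtain a light pixel with $|x-x_j|\le3r^7\ell$ and $|y|\le2r^{12}$.

By (R2), this cannot happen for all $j$. Hence for some $X=x_j$,
$$A\cap Q\text{ has no pixel with }|x-X|\le\ell\text{ and }y>1-r^{12}. \tag{8}$$

*Step 2: the set $A$ has a corner.* Let $A'=A\cap Q\cap\{x\le X\}$ and $\eta=1/(100k)$. Define a continuous ramp $\varphi$ by
$$\varphi(t)=0\quad(t\le0),\qquad \varphi'(t)=(\eta-t/r^{10})_+\quad(t>0).$$
Then $0\le\varphi\le r^{10}$.

Start with $f_1(x)=-x/X$. Given $f_n$, let $q_n=(a_n,b_n)$ maximize $y-f_n(x)$ on $A'$, call the maximum $E_n$, and put
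$$f_{n+1}(x)=f_n(x)-\varphi(x-a_n-r^5).$$
Because $o\in A'$, we have $0\le E_1\le E_2\le\cdots$. For $n\le k$ it follows that
$$1\ge b_n\ge f_n(a_n)\ge-a_n/X-kr^{10}.$$
Thus $b_n\ge-1-kr^{10}$ and $a_n\ge-r^{21}\ell$, and (8) gives $a_n<X-\ell$. Every pixel of $A$ within distance $\ell$ of $q_n$ therefore belongs to $A'$.

The slopes of $f_n$ lie in $[-0.02,0)$, and $f_n(x)-kx^2/(2r^{10})$ is concave. If $s_n$ is a one-sided derivative of $f_n$ at $a_n$, then
$$f_n(a_n+t)\le f_n(a_n)+s_nt+\frac{kt^2}{2r^{10}}. \tag{9}$$
For $|t|\le3r^4$, the last term is below $1/(10r)$.

Let $L$ be the line of slope $s_n$ through $q_n$. A short direction at an angle less than $0.1$ from $L$ has nonnegative slope, by our choice of axis. Moving to the right along it strictly increases $y-f_n(x)$, so $q_n$ has no neighbor in $A$ on that ray. By Lemma 4.2(ii), there is a light pixel within distance $3r^4$ of $q_n$.

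If $k=1$, this already contradicts (R2). Assume from now on that $k\ge2$, so that $\Delta=O(r)$.

If $E_{n+1}>E_n$, then $a_{n+1}>a_n+r^5$. Were this true for all $n<k$, the $k$ light pixels just found would contradict (R2). Hence $E_{n+1}=E_n$ for some $n<k$.

Move the origin to this $q_n$, write $s=s_n$, and let $A''$ be the part of $A$ in the square $|x|,|y|\le r^6$. We have $\varphi(t)\ge\eta t_+-t^2/(2r^{10})$. Together with (9) and $E_{n+1}=E_n$, this gives
$$0\in A'',\qquad y\le sx-\eta x_++r^5\quad\text{on }A''. \tag{10}$$

*Step 3: a corner needs many light pixels.* For a slope $\theta\in[s-2\eta/3,\ s-\eta/3]$, (10) gives
$$y-\theta x\le r^5-\eta|x|/3\quad\text{on }A''.$$
The maximum of $y-\theta x$ on $A''$ is nonnegative. Every maximizer is therefore within distance $O(r^5)$ of the origin, and its window lies inside the square. Except for finitely many $\theta$ the maximizer is unique, and then it is light by Lemma 3.2(a).

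Choose $20k$ such slopes in decreasing order, with gaps at least $\gamma=\eta/(100k)$. The abscissas of their maximizers are nondecreasing. We claim that consecutive maximizers $q,q'$ are more than $r/4$ apart.

Suppose not. Their supporting lines meet at a point whose abscissa lies between those of $q$ and $q'$, hence within distance $r/3$ of $q$. All neighbors of $q$ in $A$ lie on or below both lines. At most $M+r$ neighbors of $q$ lie on or below the first line. From these, the second line removes a circular sector of radius $r/2$ and angle at least $\gamma/2$. This sector lies in the window of $q$ and contains at least $\gamma r^2/16-O(r)$ pixels. Since $\Delta=O(r)$, fewer than $M-\Delta$ neighbors remain, contradicting stability.

The segment $qq'$ has slope between those of the two supporting lines, so consecutive abscissas differ by more than $r/5$. Taking every twentieth maximizer, we obtain $k$ light pixels more than $3r$ apart in a square of side $2r^6$. This contradicts (R2). ∎

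*Proof of Theorem 2.1(a).* Call $a\in\mathbb Z^2$ *open* if the disc of radius $5R$ about $Ra$ is regular. This event is increasing in the set of impulses, and the field has a bounded range of dependence.

By Lemma 4.1 and the percolation facts of Section 3, there is almost surely an infinite nearest-neighbor open cluster $\mathcal C$ containing circuits around every bounded set. These circuits make it unique. Moreover $\mathbb P(0\in\mathcal C)\to1$.

Let $B_a$ be the open disc of radius $R$ about $Ra$. By Harris' inequality, with positive probability $0\in\mathcal C$ and all pixels of $B_0$ are impulses. By ergodicity, almost surely $B_a\cap K=\emptyset$ for some $a\in\mathcal C$.

Suppose that $a$ is open and $B_a\cap K=\emptyset$. Slide the disc to an adjacent position $B_{a'}$. A first contact with $K$ would contradict Proposition 4.3, so $B_{a'}\cap K=\emptyset$. Thus $K$ misses $B_a$ for every $a\in\mathcal C$, and
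$$\mathbb P(0\in K)\le\mathbb P(0\notin\mathcal C)\to0 .$$
The discs along a circuit of $\mathcal C$ form a wall of width at least $R$, which no chain of neighbors in $K$ can cross. All components of $K$ are therefore finite. ∎

## 5 CONCLUSIONS

For large windows, formula (1) gives the noise threshold of the iterated ROAD test at every rank up to one half. At the half rank of the Non-Local Mixed Filter it is asymptotic to $1/(ed)$, and to $1/(ehd)$ on an edge of fixed primitive direction $z$ with $h(z)=h$. The tolerated noise thus tends to zero as the window grows. To tolerate a fixed $p$, the rank must be at most $(1-p+o(1))(d^2-1)/2$, which is half of what a single pass allows on a constant image.

These results concern hard decisions on the infinite grid as $d\to\infty$. They do not give the thresholds for $d=3$ or $5$, and they do not bound the PSNR of the one-pass filter with smooth weights.
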